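# Block Designs and Delays in Nonadaptive Tropical Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the tropical group testing model of Wang, Gabrys, and Vardy, a test reports the least Ct value in a pool after each specimen has been delayed by a chosen number of cycles. We study how far their nonadaptive, zero-error results can be improved. We prove that their necessary condition on the pooling design is also sufficient, for any number of patients, and that polynomial delay is enough. For two patients and unlimited delay, this determines the optimal number of tests to within one. We then consider two patients when each person joins a fixed number $w\ge2$ of the $T$ tests and delays are at most $\ell$. We determine the largest population up to a factor depending only on $w$, except when $w\in\{5,8,11,\dots\}$ and $T^{1/3}<\ell+1<T^{2/3}$. In that window our bounds differ by a factor $O(T^{2/15})$.

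## I. Introduction

A PCR test reports a cycle threshold (Ct) value, which is a logarithmic measure of viral load. In a pool, a heavily infected specimen therefore masks a lightly infected one. Wang, Gabrys, and Vardy [WGV22] modeled this with min-plus arithmetic and proposed inserting specimens into the tubes at different cycles.

A nonadaptive scheme in their model has two ingredients: a block design, which says who joins which tests, and a table of delays. They proved that the design must be *uniquely disjunct*. They also proved that a stronger property, *double disjunction*, suffices if exponentially long delays are allowed, and they asked whether polynomial delays would do. For two patients they gave constructions that beat binary group testing.

This paper identifies exactly which designs can be used. It then bounds, from both sides, the population that a given number of tests and a given delay can serve.

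### A. Contributions of this paper

Let $T$, $N$, and $D$ be the numbers of tests, persons, and patients.

- **Any number of patients.** A design underlies a tropical code if and only if it is $(D-1)$-uniquely-disjunct. Delay $(TN)^3$ always suffices (Theorem 7), which answers the question above. Some designs need delay linear in $N$ (Proposition 8).
- **Two patients, unlimited delay.** Put $\Lambda(T)=\frac2T\binom{T}{\lfloor T/2\rfloor}$. The largest population lies between $\Lambda(T)$ and $\Lambda(T+1)$ (Theorem 10). The upper bound is attained at $T=6,8,12$.
- **Two patients, limited delay.** Suppose each person joins $w$ tests, where $w\ge2$ is fixed, and delays are at most $\ell$. Outside the window stated in the abstract, the largest population is
$$\Theta\bigl(\min\{T^w,\;T^\beta(\ell+1)^\gamma\}\bigr),$$
with $\beta$ and $\gamma$ as in Table I (Theorem 11). The upper bound holds inside the window too.
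- **Three patients, three tests per person, unlimited delay.** The population is $o(T^2)$ if and only if the $(7,4)$ case of the Brown–Erdős–Sós conjecture holds (Theorem 16).

**Table I.** Exponents for two patients. A population of order $T^w$ needs $\ell+1=\Omega(T^\alpha)$. This delay is also sufficient in the first two rows and for $w=2$.

| $w$ | $\beta$ | $\gamma$ | $\alpha=(w-\beta)/\gamma$ |
|---|---|---|---|
| $3r$ | $2r$ | $2r-1$ | $r/(2r-1)$ |
| $3r+1$ | $2r+1$ | $2r-\frac12$ | $2r/(4r-1)$ |
| $3r+2$ | $2r+\frac32$ | $2r+\frac12$ | $(2r+1)/(4r+1)$ |

For comparison, fix $w\ge3$. Theorem 17 and Lemma 18 of [WGV22] serve order $T^{w-1}$ persons, with delays computed modulo an integer of order at least $T^{w-3}$. We serve order $T^w$ persons, with a delay exponent that tends to $1/2$ as $w$ grows.

### B. Organization of this paper

Section II states the problem and reviews related work. Section III characterizes the usable designs. Sections IV and V treat two patients with unlimited and limited delay. Section VI treats three patients, and Section VII lists open problems. The appendix contains the construction for Section V.

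## II. Background and Problem Statement

### A. Related work

Kwan and Wang [KW23] constructed doubly disjunct designs and restated the polynomial-delay conjecture. Paligadu, Johnson, and Aldridge [PJA24] studied tropical testing with small error probability and no delays.

Without delays, zero-error codes correspond to union-free families. For two patients and blocks of size $w$, Frankl and Füredi [FF86] showed that the largest such family has order $T^{\lceil 4w/3\rceil/2}$. This is the case $\ell=0$ of Theorem 11. Like their proof, ours counts four-cycles for the upper bound and uses Sidon sets for the lower bound. The new difficulties are that Ct values shift the delays by unknown amounts, and that one patient can mask another in a shared test. For union-free families with more patients, see [LSZ26].

### B. Problem statement

**Definition 1** ([WGV22]). A *schedule* is a matrix $S\in\{0,1,\dots,\infty\}^{T\times N}$. Given Ct values $\mathbf x\in\{0,1,\dots,\infty\}^N$, test $t$ reads
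$$(S\odot\mathbf x)_t=\min_j\,(S_{tj}+x_j).$$
The *patients* are the persons $j$ with $x_j<\infty$. We call $S$ a *$(T,N,D)$-tropical code* if $\mathbf x\mapsto S\odot\mathbf x$ is injective on vectors with at most $D$ patients. It is *within maximum delay $\ell$* if its finite entries are at most $\ell$.

As in [WGV22], the Ct values are not bounded above.

The *block* of person $j$ is $F_j=\{t\mid S_{tj}<\infty\}$, and $(F_1,\dots,F_N)$ is the *underlying design*. For a set $M$ of persons, write $F(M)=\bigcup_{j\in M}F_j$.

**Definition 2.** A design is *$d$-disjunct* if $F_j\setminus F(M)$ is nonempty whenever $|M|\le d$ and $j\notin M$. It is *$d$-doubly-disjunct* if these sets always have at least two elements. It is *$d$-uniquely-disjunct* if it is $d$-disjunct and, whenever $|M|\le d$, there are no persons $j\ne k$ and test $t$ with
$$F_j\setminus F(M)=F_k\setminus F(M)=\{t\}.$$

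For $N>d$, the notions of disjunct and uniquely disjunct agree with those in [WGV22], where $|M|=d$.

## III. Many Infections and Unique Disjunction

### A. A $(6,10,2)$-example

**Example 3.** Consider the blocks
$$123,\ 124,\ 135,\ 146,\ 156,\ 236,\ 245,\ 256,\ 345,\ 346.$$
This design is not $1$-doubly-disjunct, because $123\setminus124=\{3\}$. Nor is it usable without delays, because its $45$ pairs of blocks have at most $22$ different unions. However, any four tests contain exactly two blocks, so the design is $1$-uniquely-disjunct. Theorem 7 will turn it into a $(6,10,2)$-tropical code, and Theorem 10 will show that ten persons is optimal.

### B. Avoiding short cycles

The proof of [WGV22, Theorem 31] compares two explanations of the readings, finds a cycle between them, and sums delays around it. We follow this plan. The new point is that a cycle of length two or four always exists.

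Call $S$ *generic* if
$$\sum_{i=1}^{h}\bigl(S_{t_ij_i}-S_{t_ij_{i+1}}\bigr)\ne0\tag{1}$$
for $h\in\{2,4\}$, all distinct persons $j_1,\dots,j_h$, and all distinct tests $t_1,\dots,t_h$ for which these entries are finite. Here $j_{h+1}=j_1$.

**Lemma 4.** *Every design underlies a generic schedule within maximum delay $(TN)^3$.*

*Proof.* Fill a $T\times N$ table with integers, one entry at a time. Up to rotation and reversal, an entry occurs in at most
$$(T-1)(N-1)+(T-1)^3(N-1)^3\le(TN)^3$$
of the sums (1). Each sum whose other entries are already chosen forbids one value. So some value in $\{0,\dots,(TN)^3\}$ is available. Finally, replace the entries outside the design by $\infty$. ∎

The table takes polynomial time to compute, and it depends neither on the design nor on $D$.

### C. The necessary condition is sufficient

**Lemma 5.** *Let the design of $S$ be $(D-1)$-disjunct. Suppose $S\odot\mathbf x=S\odot\mathbf x'$, where $\mathbf x\ne\mathbf x'$ have patient sets $P$ and $Q$ of size at most $D$. Then $F(P)=F(Q)$, $P\ne Q$, and $|P|=|Q|=D$.*

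*Proof.* Both $F(P)$ and $F(Q)$ are the set of tests with finite readings.

Each $j\in P$ has a test $t$ that contains no other member of $P$. Its reading is $S_{tj}+x_j$, and is also at most $S_{tj}+x'_j$. Hence $x_j\le x'_j$. Likewise $x'_j\le x_j$ for $j\in Q$. So $P=Q$ would force $\mathbf x=\mathbf x'$.

By symmetry, assume there is $j\in P\setminus Q$. Since $F_j\subseteq F(Q)$, we have $|Q|=D$. Then $Q\not\subseteq P$, and the same argument gives $|P|=D$. ∎

The next proof begins with a peeling argument familiar from Bassalygo's bound for superimposed codes (see [DR82]). Unique disjunction is used only to rule out equality.

**Lemma 6.** *Let the design be $(D-1)$-uniquely-disjunct. Let $P\ne Q$ be sets of $D$ persons with $F(P)=F(Q)$. Put $M=P\cap Q$, $s=D-|M|$, and $E=F(P)\setminus F(M)$. Then $|E|>\binom{s+1}2$.*

*Proof.* Write $P'=P\setminus M$, $Q'=Q\setminus M$, and $R_j=F_j\setminus F(M)$. Then
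$$E=\bigcup_{j\in P'}R_j=\bigcup_{k\in Q'}R_k.$$

List $P'$ in any order as $j_1,\dots,j_s$. Let $n_i$ count the tests in $R_{j_i}$ that lie in no earlier $R_{j_{i'}}$. The block $F_{j_i}$ is covered by $M$, the $i-1$ earlier persons, and at most $n_i$ members of $Q'$. By disjunction, $(D-s)+(i-1)+n_i\ge D$. Thus $n_i\ge s-i+1$, and $|E|\ge\binom{s+1}2$. The same argument applies to every ordering of $Q'$.

Suppose $|E|=\binom{s+1}2$. Then $n_i=s-i+1$ for every $i$ and every ordering. Placing $j\in P'$ first shows that $|R_j|=s$. Placing $k\in Q'$ last shows that exactly one test $t_k$ lies in $F_k\setminus F(Q\setminus\{k\})$.

For $j\in P'$, the block $F_j$ is covered by $Q$ but not by $Q\setminus\{k\}$, so it contains $t_k$. Hence
$$R_j=\{t_k\mid k\in Q'\}\qquad\text{for every }j\in P'.$$
If $s\ge2$, then $F_j$ is covered by $M$ and one other member of $P'$. These are at most $D-1$ persons, contradicting disjunction. If $s=1$, the member of $P'$ and the member of $Q'$ have the same single test outside $F(M)$, contradicting uniqueness. ∎

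**Theorem 7 (Usable designs).** *For $D\ge1$ and a design with $N$ blocks on $T$ tests, the following are equivalent.*

1. *It underlies a $(T,N,D)$-tropical code.*
2. *It is $(D-1)$-uniquely-disjunct.*
3. *It underlies a $(T,N,D)$-tropical code within maximum delay $(TN)^3$.*

*Proof.* Clearly 3 implies 1.

That 1 implies 2 is [WGV22, Theorem 27], whose argument we recall. Let $\ell$ be the largest finite delay. Give Ct value $0$ to a set $M$ of at most $D-1$ persons, so that every test in $F(M)$ reads at most $\ell$. If $j\notin M$ and $F_j\subseteq F(M)$, we cannot tell $x_j=\ell$ from $x_j=\infty$. If $j$ and $k$ both have only the test $t$ outside $F(M)$, we cannot tell patient $j$ with value $2\ell-S_{tj}$ from patient $k$ with value $2\ell-S_{tk}$.

Now assume 2, and take $S$ from Lemma 4. Suppose $\mathbf x\ne\mathbf x'$ have at most $D$ patients each and give the same readings $\mathbf c$. By Lemma 5, their patient sets satisfy the hypotheses of Lemma 6. We keep the notation of its proof.

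For each $t\in E$, choose $j\in P'$ and $k\in Q'$ with
$$S_{tj}+x_j=c_t=S_{tk}+x'_k,$$
and draw an edge between $j$ and $k$. This gives a bipartite multigraph with $s$ vertices on each side and $|E|$ edges. Along the edge $t$ we have $S_{tj}-S_{tk}=x'_k-x_j$. The sum (1) around any cycle therefore telescopes to zero.

Since $S$ is generic, there are no parallel edges and no four-cycles. So two vertices of $Q'$ have at most one common neighbor. If $d_j$ is the degree of $j$, then
$$|E|=\sum_{j\in P'}d_j\le\sum_{j\in P'}\left(1+\binom{d_j}2\right)\le s+\binom s2=\binom{s+1}2.$$
This contradicts Lemma 6. ∎

### D. Some designs need long delays

**Proposition 8.** *For $N>D\ge2$, there is a $(D-1)$-doubly-disjunct design with $N$ blocks on $O(D^2\log N)$ tests such that every code for $D$ patients on it has maximum delay at least $(N-D)/2$.*

*Proof.* Put $n=N-D+1$. Take a $(D-1)$-disjunct design for $n$ persons on $O(D^2\log N)$ tests [PR11]. Repeat it on $2(D-1)$ disjoint sets of tests, and put all $n$ persons in two further tests $t$ and $u$. Add $D-1$ special persons. The $i$th one joins all tests of copies $2i-1$ and $2i$, and two private tests.

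The special persons together leave $t$ and $u$ uncovered. Any other set of at most $D-1$ persons omits a special person, so it leaves a test of any further ordinary person uncovered in each of two copies. Hence the design is doubly disjunct.

Let $\ell$ be the maximum delay. Give the special persons Ct value $0$, and give one ordinary person $j$ the value $2\ell-S_{tj}$. The readings depend on $j$ only through $S_{uj}-S_{tj}\in[-\ell,\ell]$. So $n\le2\ell+1$. ∎

## IV. Two Infections and One Spare Test

### A. Uniform designs

**Corollary 9.** *A design with blocks of size $w\ge1$ underlies a $(T,N,2)$-tropical code if and only if its blocks are distinct and no $w+1$ tests contain three of them.*

*Proof.* Blocks of size $w$ are $1$-disjunct exactly when they are distinct. Three distinct blocks satisfy $F_j\setminus F_i=F_k\setminus F_i=\{t\}$ exactly when they lie in the $(w+1)$-set $F_i\cup\{t\}$. Apply Theorem 7. ∎

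The largest population is therefore the Turán number of the $w$-uniform hypergraph with three edges on $w+1$ vertices. The corresponding Turán density is $\Theta(1/w)$. This is due to Pikhurko, Yang, and Zhu [PYZ26] and, independently, Pickhardt (see [Pej26]).

### B. Arbitrary designs

Let $N(T)$ be the largest $N$ for which a $(T,N,2)$-tropical code exists.

**Theorem 10 (Two patients, unlimited delay).** *For every $T\ge2$,*
$$\Lambda(T)\le N(T)\le\Lambda(T+1),\qquad\text{where }\Lambda(T)=\frac2T\binom T{\lfloor T/2\rfloor}.$$

*Proof.* For the lower bound, put $w=\lfloor T/2\rfloor$. Classify the $w$-subsets of $[T]$ by their sum modulo $T$, as in [GS80], and keep the two largest classes, as in [Sid24, Theorem 2.1]. The $w$-subsets of a $(w+1)$-set lie in different classes, so Corollary 9 applies.

For the upper bound we count chains, following Lubell [Lub66]. If some block is $[T]$, then $N=1$, so assume otherwise. Order the tests uniformly at random. Call person $j$ *early* if $F_j$ lies among the first $|F_j|+1$ tests. With $k=|F_j|$, this has probability
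$$\frac{T-k}{\binom T{k+1}}=\frac{T+1}{\binom{T+1}{k+1}}\ge\frac2{\Lambda(T+1)}.$$

Let $j$ be an early person with a largest block, and let the first $|F_j|+1$ tests be $F_j\cup\{t\}$. Every other early person $i$ has $F_i\subseteq F_j\cup\{t\}$, so $F_i\setminus F_j=\{t\}$ by disjunction. By uniqueness there is at most one such $i$.

Thus at most two persons are early in any ordering. Taking expectations gives $N\le\Lambda(T+1)$. ∎

Given $N\ge2$, let $T_0\ge2$ be the least integer with $\Lambda(T_0)\ge N$. The optimal number of tests is then $T_0$ or $T_0-1$. In particular it is
$$\log_2N+\tfrac32\log_2\log_2N+O(1).$$
So the construction in [WGV22, Section V-B] can be improved only by a bounded number of tests.

### C. Exact values

Example 3 gives $N(6)=\Lambda(7)=10$.

In a Steiner system $S(w-1,w,T)$, any $w+1$ points contain at most one block. So the union of two disjoint such systems satisfies Corollary 9. Two disjoint systems $S(3,4,8)$ arise by extending the cyclic Fano planes generated by $\{1,2,4\}$ and $\{3,5,6\}$. Two disjoint systems $S(5,6,12)$ also exist [AM66]. Hence
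$$N(8)=\Lambda(9)=28,\qquad N(12)=\Lambda(13)=264.$$
The best populations tabulated in [WGV22] for these values of $T$ are $16$ and $132$.

## V. Two Infections and the Price of Delay

Fix $w\ge2$. Let $N_w(T,\ell)$ be the largest population of a $(T,N,2)$-tropical code within maximum delay $\ell$ whose blocks have size $w$. Write $L=\ell+1$. In this section and the appendix, implied constants depend only on $w$.

**Theorem 11 (Two patients, limited delay).** *Let $T\ge w\ge2$ and $\ell\ge0$, and take $\beta$ and $\gamma$ from Table I. Then*
$$N_w(T,\ell)=O\bigl(\min\{T^w,\,T^\beta L^\gamma\}\bigr).$$
*If $w=2$ or $w\not\equiv2\pmod3$, this order is attained. If $w=3r+2$ with $r\ge1$, then*
$$N_w(T,\ell)=\Omega\bigl(\min\{T^w,\,T^\beta L^\gamma,\,T^{2r+5/3}L^{2r}\}\bigr).$$
*In the last case the bounds match when $L\le T^{1/3}$ or $L\ge T^{2/3}$, and their ratio is always $O(T^{2/15})$.*

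For $w=2$, a population of order $T^2$ therefore needs delay of order $T$. So the delay in [WGV22, Theorem 13] is optimal up to a constant factor.

### A. How two pairs get confused

Call a schedule *transversal* if its tests are split into $w$ parts and every person joins one test in each part. A *profile* of a person is her vector of $w$ delays with a common integer added to every entry. That integer stands for her Ct value. Two persons with chosen profiles *agree* in a part if they have the same test and the same profile entry there.

**Definition 12.** A *confusion* consists of persons $A,B,Y,Z$, profiles $\mathbf a,\mathbf b,\mathbf y,\mathbf z$ for them, and a partition $[w]=I\cup J\cup K$, such that:

- in each part in $I$, $A$ agrees with $Y$ and $B$ agrees with $Z$;
- in each part in $J$, $A$ agrees with $Z$ and $B$ agrees with $Y$;
- in each part $i\in K$, all four join the same test, and $\min(a_i,b_i)=\min(y_i,z_i)$.

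It is *proper* if $I$ and $J$ are nonempty, and $A$ and $B$ join different tests in every part in $I\cup J$.

**Lemma 13.** *In a transversal code for two patients, every confusion has $\{A,B\}=\{Y,Z\}$. Conversely, a transversal schedule with distinct blocks and no proper confusion is a code for two patients.*

*Proof.* Given a confusion, add a common constant to the four profiles to make the Ct values nonnegative. If a person occurs twice in the same pair, give her the smaller value. The patient sets $\{A,B\}$ and $\{Y,Z\}$ now give identical readings, so in a code they are equal.

For the converse, suppose the schedule is not a code. By Lemma 5, two different pairs $\{A,B\}$ and $\{Y,Z\}$ give the same readings. In each part, the two pairs use the same set of tests. If they shared a person, their other members would have equal blocks. So all four persons are distinct.

Let $K$ consist of the parts where $A$ and $B$ share a test. In any other part, $A$ shares her test with exactly one of $Y$ and $Z$, and we put that part in $I$ or $J$ accordingly. Equality of the readings gives the conditions of Definition 12. Finally, $I$ and $J$ are nonempty because the block of $A$ differs from those of $Z$ and $Y$. ∎

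### B. An upper bound from masking

**Proposition 14.** *For integers $u,v\ge1$ with $u+v\le w$,*
$$N_w(T,\ell)=O\bigl(T^{w-u}L^{v-1}+T^{w-v/2}L^{(w+u)/2-1}\bigr).$$

*Proof.* Split the tests randomly into $w$ parts. In expectation, a fraction $w!/w^w$ of the persons have one test in each part. It therefore suffices to bound the size $N$ of a transversal code. Fix a partition $[w]=I\cup J\cup K$ with sizes $u$, $v$, and $k=w-u-v$.

Put two persons in the same class if they have the same tests in $J\cup K$, and their delays in $J$ differ by a constant. There are at most $C=T^{w-u}(2L)^{v-1}$ classes. If $N<2C$, we are done. Otherwise, by convexity, at least $N^2/(2C)$ ordered pairs $(A,Z)$ consist of distinct persons in the same class.

For each such pair, take the profiles $\mathbf a,\mathbf z$ that agree on $J$ and have $a_{\min I}=0$. Their entries lie in $(-2L,2L)$. The *signature* of the pair records:

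- the tests and profile entries of both persons in $I$;
- for each $i\in K$, the common test, the value $\min(a_i,z_i)$, and whether $a_i\le z_i$.

There are $O(T^{2u+k}L^{2u+k-1})$ signatures.

Suppose $(A,Z)$ and $(Y,B)$ have the same signature. The conditions of Definition 12 on $I$ and $J$ hold by construction. For $i\in K$, either $a_i=y_i\le\min(b_i,z_i)$ or $b_i=z_i<\min(a_i,y_i)$. In both cases $\min(a_i,b_i)=\min(y_i,z_i)$.

So we have a confusion, and $\{A,B\}=\{Y,Z\}$ by Lemma 13. Since $A\ne Z$ and $B\ne Y$, we get $(A,Z)=(Y,B)$.

Thus different pairs have different signatures, and
$$N^2=O\bigl(C\,T^{2u+k}L^{2u+k-1}\bigr)=O\bigl(T^{2w-v}L^{w+u-2}\bigr).\qquad∎$$

For example, let $w=4$. The choice $(u,v)=(2,2)$ leaves $K$ empty and gives $O(T^3L^2)$. The choice $(u,v)=(1,2)$ uses one test in which a patient is masked, and gives $O(T^3L^{3/2})$. The second bound is the true order.

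### C. A construction

The following proposition is proved in the appendix.

**Proposition 15.** *Let $n$ and $L$ be positive integers. Put $\theta=\min\{1,n^{1/6}L^{-1/2}\}$ if $w\in\{5,8,11,\dots\}$, and $\theta=1$ otherwise. If*
$$\theta n^\beta L^\gamma\le n^w,\tag{2}$$
*then $N_w(wn,L-1)=\Omega(\theta n^\beta L^\gamma)$.*

*Proof of Theorem 11.* Blocks are distinct, so $N_w(T,\ell)\le\binom Tw$. Apply Proposition 14 with $(u,v)=(r,2r)$ if $w$ is $3r$ or $3r+1$, and with $(u,v)=(r+1,2r+1)$ if $w=3r+2$. Each choice gives $O(T^\beta L^\gamma)$.

For the lower bound, put $n=\lfloor T/w\rfloor$. If (2) holds, apply Proposition 15. Otherwise, replace $L$ by the largest integer for which (2) holds. This integer exists because (2) holds at $L=1$ and its left side increases with $L$. Raising $L$ by one changes that side by a bounded factor, so we obtain $\Omega(n^w)$ persons.

Finally, let $w=3r+2$ with $r\ge1$. The term $T^{2r+5/3}L^{2r}$ is at least $T^\beta L^\gamma$ when $L\le T^{1/3}$, and at least $T^w$ when $L\ge T^{2/3}$. The ratio of the two bounds is largest at $L=T^\alpha$, where it is $T^{\alpha/2-1/6}$. Since $\alpha\le3/5$, this is at most $T^{2/15}$. ∎

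## VI. Three Infections and Three Pipets

With two patients and two tests per person, the largest population is given by Mantel's theorem [WGV22, Section IV]. The next case leads to a different classical problem.

Let $f(T)$ be the largest number of triples on $T$ points such that no four of them span at most seven points. The $(7,4)$ case of the Brown–Erdős–Sós conjecture, which originates in [BES73], asserts that $f(T)=o(T^2)$.

**Theorem 16.** *Let $N$ be the largest population of a $(T,N,3)$-tropical code with blocks of size three. Then*
$$\tfrac17f(T)\le N\le T+\tfrac92f(T).$$

*Proof.* Call a triple system *linear* if any two triples share at most one point. The reductions to linear and tripartite systems below are standard.

Take a system attaining $f(T)$. A pair of points lies in at most three triples, so each triple shares a pair with at most six others. Greedy selection gives a linear subsystem with at least $f(T)/7$ triples, and this is $2$-disjunct. A failure of uniqueness would put four triples inside the union of two triples and one more point, which is at most seven points. Theorem 7 now gives the lower bound.

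Conversely, take a code. At most $T$ blocks contain a test that belongs to no other block. The remaining blocks form a linear system, since otherwise one of them would be covered by two others. A random partition of the tests retains at least $2/9$ of them as a tripartite system. It suffices to show that no four of these triples span at most seven points. Suppose four do.

If three of them share a point, those three already span seven points, and the shared point is the only one in its part. The fourth triple must then contain it. By linearity its other two points are new, a contradiction.

So each point lies in at most two of the four triples. There are twelve incidences, so at least five points lie in exactly two. By linearity, at least five of the six pairs of triples intersect. Hence two triples $Y$ and $Z$ each meet all three others, at three different points. If $A$ and $B$ are the other two triples, then
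$$Y\setminus(A\cup B)=Y\cap Z=Z\setminus(A\cup B).$$
This is a single test, contradicting unique disjunction. ∎

## VII. Discussion

### A. Open problems

Theorem 11 is incomplete for $w\in\{5,8,11,\dots\}$ and intermediate delays. For $w=5$, for instance, the delay needed to serve order $T^5$ persons lies between orders $T^{3/5}$ and $T^{2/3}$. Our construction loses on confusions with $|K|=1$, and we do not know whether this loss is necessary.

Theorem 10 leaves a factor of about two in the population. The upper bound is exact at $T=6,8,12$. Is it asymptotically exact?

For general $D$, the worst-case delay over usable designs lies between the linear bound of Proposition 8 and $(TN)^3$. What is the right exponent?

### B. Scope of the model

Our converse bounds use the freedom in Definition 1 to make one patient much more heavily infected than another. They need not hold if the Ct values are known to lie in an interval much shorter than the available delay.

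## Appendix: Hashing into a Sidon Set (Proof of Proposition 15)

We hash candidate persons additively and keep those whose hash lies in a Sidon set. If the four profiles of a confusion satisfy $\mathbf a+\mathbf b=\mathbf y+\mathbf z$, the Sidon property forces two of the persons to be close, and close pairs are rare enough to delete. The other confusions are counted and deleted directly. When $w\equiv1\pmod3$, a checksum first eliminates the most numerous kind.

### A. Parameters and candidates

Put $r=\lfloor w/3\rfloor$ and $q=nL$. Define
$$(m,\varepsilon)=\begin{cases}(2r,0)&\text{if }w=3r,\\(2r,1)&\text{if }w=3r+1,\\(2r+1,0)&\text{if }w=3r+2.\end{cases}$$
Then
$$1\le m<w\le m+r+1,\qquad \beta=w-\tfrac m2,\qquad \gamma=\beta-1-\tfrac\varepsilon2.\tag{3}$$

Condition (2) implies $L\le n$, and it implies $L\le n^{2/3}$ if $\varepsilon=1$. Indeed, when $\theta=1$ it reads $L\le n^\alpha$, and when $\theta<1$ it reads $L\le n^{(3r+1)/(6r)}$.

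It follows that $q^{m/2}L^{-\varepsilon/2}\ge L$. By Bertrand's postulate, there is a prime $p$ with
$$2q^{m/2}L^{-\varepsilon/2}<p\le4q^{m/2}L^{-\varepsilon/2}.$$
In particular $p>2L$, so $p$ is odd.

For $\boldsymbol\delta\in\mathbb Z^w$, define the checksum
$$\chi(\boldsymbol\delta)=\sum_{i<w}(\delta_i-\delta_w).$$
All $w$ coefficients of $\chi$ are nonzero, and adding a constant to every entry leaves $\chi$ unchanged.

Let $\Delta$ be the set of $\boldsymbol\delta\in\{0,\dots,L-1\}^w$ with $\delta_w=0$. If $\varepsilon=1$, keep only those whose checksum equals a most popular value $\kappa$. In either case $|\Delta|=\Theta(L^{w-1-\varepsilon})$.

Take $w$ parts of $n$ tests each. A *candidate* is a choice of one test in each part, together with a delay vector in $\Delta$. Since $\delta_w=0$, a candidate is determined by her block and any one of her profiles.

### B. The hash

Let $\Gamma=\mathbb F_p^2$ and $\Sigma=\{(\xi,\xi^2)\mid\xi\in\mathbb F_p\}$. This is the classical parabola Sidon set (cf. [ET41]). If $\sigma_1+\sigma_2=\sigma_3+\sigma_4$ with all $\sigma_i\in\Sigma$, then $\sigma_1\in\{\sigma_3,\sigma_4\}$, because two elements of $\mathbb F_p$ are determined up to order by their sum and their sum of squares.

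Choose independent uniform elements $g_t\in\Gamma$, one for each test, and $h_1,\dots,h_{w-1}\in\Gamma$. For a candidate $A$ with block $F_A$ and profile $\mathbf a$, set
$$\psi(A)=\sum_{t\in F_A}g_t+h(\mathbf a),\qquad h(\mathbf a)=\sum_{i<w}(a_i-a_w)h_i.$$
This does not depend on the choice of profile.

The hashes of two distinct candidates are independent and uniform. If their blocks differ, this follows from the $g_t$. If their blocks are equal, the difference of their hashes is a nontrivial combination of the $h_i$, while either hash is uniform given the $h_i$.

Put $\rho=c\theta$, where $c\in(0,1)$ is a small constant depending on $w$. Mark each candidate independently with probability $\rho$. *Select* her if she is marked and her hash lies in $\Sigma$. By (3), the expected number selected is
$$\mu=\frac{\rho\,n^w|\Delta|}{p}=\Theta\bigl(c\,\theta n^\beta L^\gamma\bigr).$$
The implied constants below do not depend on $c$.

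### C. Bad pairs

Two distinct candidates are *$d$-close* if, for some choice of profiles, they agree in all but at most $d$ parts. No two candidates are $0$-close.

For $1\le d<w$, each candidate is $d$-close to $O(q^dL^{-\varepsilon})$ others. To see this, fix her profile and choose the $d$ parts. In each of them there are $n$ tests and $O(L)$ possible profile entries. If $\varepsilon=1$, the checksum determines one of these entries.

Call a pair of selected candidates *bad* in any of the following cases.

1. **They have the same block.** The expected number of such pairs is at most $\mu\rho|\Delta|/p=\mu^2/n^w$. By (2), this is $O(c\mu)$.
2. **They are $r$-close.** The expected number is $O(\mu\rho q^rL^{-\varepsilon}/p)$. Since $r\le m/2$, this is $O(c\mu)$.
3. **They are $m$-close and have equal hashes.** The expected number is $O(\mu\rho q^mL^{-\varepsilon}/p^2)=O(c\mu)$.

### D. Balanced confusions

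For a proper confusion among candidates, put
$$\mathbf e=\mathbf a+\mathbf b-\mathbf y-\mathbf z.$$
This vector vanishes outside $K$. The pairs $\{A,B\}$ and $\{Y,Z\}$ use the same tests with the same multiplicities, so
$$\psi(A)+\psi(B)-\psi(Y)-\psi(Z)=h(\mathbf e).\tag{4}$$
Call the confusion *balanced* if $\mathbf e=\mathbf 0$, and *skew* otherwise.

We claim that every balanced confusion among selected candidates contains a bad pair.

For $i\in K$, the pairs $(a_i,b_i)$ and $(y_i,z_i)$ have equal sums and equal minima, so they coincide up to order. Hence $A$ agrees with $Y$ or with $Z$ in every part.

By (4) and the Sidon property, $\psi(A)$ equals $\psi(Y)$ or $\psi(Z)$. By symmetry, assume $\psi(A)=\psi(Y)$. If no pair is bad, then $A$ disagrees with $Y$ in at least $m+1$ parts, and with $Z$ in at least $r+1$ parts. These two sets of parts are disjoint. So $w\ge m+r+2$, contradicting (3).

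### E. Skew confusions

Consider a skew confusion, and let $k=|K|$. Then $1\le k\le w-2$. If $\varepsilon=1$, then $\chi(\mathbf e)=0$, so $\mathbf e$ has at least two nonzero entries. Thus
$$1+\varepsilon\le k\le w-2.$$
In particular, there are no skew confusions when $w=2$.

*The four hashes are independent and uniform.* The vector $\mathbf e$ is nonzero but vanishes on $I$, so some difference $e_i-e_w$ is nonzero. Its absolute value is less than $2L<p$, so $h(\mathbf e)$ is uniform.

Among $A$, $Y$, and $Z$, the candidate $Y$ has a test of her own in $J$, and $Z$ has one in $I$. So, given the $h_i$, the triple $(\psi(A),\psi(Y),\psi(Z))$ is uniform on $\Gamma^3$. Equation (4) now gives the independence of all four hashes. The four candidates are therefore all selected with probability $(\rho/p)^4$.

*Counting.* Fix $A$, and shift the four profiles together so that $\mathbf a$ is her delay vector. Since $I$ and $J$ are nonempty, all profile entries are $O(L)$ in absolute value. There are $O(1)$ partitions of $[w]$. The tests of $B$ in $I\cup J$ determine all four blocks, and there are at most $n^{w-k}$ choices for them.

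In a part $i\in I\cup J$, the entry $b_i$ determines $y_i$ and $z_i$. In a part $i\in K$, one of $y_i,z_i$ equals one of $a_i,b_i$. After choosing which equality holds, two free entries remain, namely $b_i$ and the other member of $\{y_i,z_i\}$. Altogether there are $w+k$ free entries.

If $\varepsilon=1$, three of these are determined by the rest. The equation $\chi(\mathbf e)=0$ involves only entries in $K$, and it determines one of the free entries $y_i$ or $z_i$ there. Then $\chi(\mathbf y)=\kappa$ determines an entry in $J$, and $\chi(\mathbf z)=\kappa$ determines an entry in $I$.

So $A$ extends to $O(n^{w-k}L^{w+k-3\varepsilon})$ quadruples that admit a skew confusion with $|K|=k$. Since $L\le n$, the term $k=1+\varepsilon$ dominates. The expected number of selected quadruples admitting a skew confusion is therefore
$$O\Bigl(\mu\,\rho^3\,q^{\,w-3m/2}\,L^{-3\varepsilon/2}\,(L/n)^{1+\varepsilon}\Bigr)=O(c^3\mu)\cdot\begin{cases}L/n&\text{if }w=3r,\\ L^{3/2}/n&\text{if }w=3r+1,\\ \theta^3L^{3/2}/n^{1/2}&\text{if }w=3r+2\ge5.\end{cases}$$
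In each case the last factor is at most $1$.

### F. Deletion

Choose $c$ so small that the expected total number of bad pairs and skew quadruples is at most $\mu/2$. Delete one candidate from each of them. For some outcome of the random choices, at least $\mu/2$ selected candidates remain.

They have distinct blocks and admit no proper confusion, balanced or skew. By Lemma 13 they form a code for two patients, on $wn$ tests and within maximum delay $L-1$. ∎
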